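# The Frequency Modulation Principle of Order $k$ Has Worst-Case Defect $(2/e)^{k+o(k)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency modulated (FM) kernels for mixed variable Bayesian optimization apply a spectral filter to a graph Laplacian, and the filter depends on the distance between the continuous variables. The frequency modulation principle of Oh, Gavves and Welling is a convexity condition meant to make the kernel decrease with that distance. However, convexity is not sufficient, even on a path with four vertices. In this paper, we determine how much is gained by also imposing sign conditions on higher derivatives. Under the principle of order $k$, where order 1 is convexity, we measure the increase of a kernel entry relative to the decrease of the filter at frequency zero. Over all finite undirected graphs with nonnegative weights, the worst case is $(2/e)^{k+o(k)}$ as $k\to\infty$. The lower bound comes from the unweighted path on $2k^2$ vertices. The matching upper bound does not depend on the size, the degrees or the weights of the graph.

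## 1 Introduction

Gaussian process surrogates for Bayesian optimization often represent discrete variables by a graph and take a function of its Laplacian $L$ as the kernel [Smola and Kondor, 2003, Oh et al., 2019]. To include continuous variables, Oh et al. [2021] let this function depend on their distance. The resulting FM kernel should not grow when the distance grows. This *similarity measure behavior* holds exactly when certain matrices $h(L)$ have no negative entries.

Theorem 3.2 of Oh et al. [2021] asserts that $h(L)$ has no negative entries whenever $h$ is nonnegative, strictly decreasing and convex. The assertion is false (Sec. 5), although the kernel ModLap that they recommend is unaffected. The natural repair is to require more derivatives of $h$ to alternate in sign. By a theorem of Micchelli and Willoughby [1979], an exact guarantee needs a number of conditions that grows linearly with the number of vertices. Graphs of joint states of discrete variables have exponentially many vertices.

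We therefore ask what a fixed number of conditions guarantees on all graphs at once. For the principle of order $k$, comparison with diffusion kernels bounds the violation by $O(1/k)$. We know of no better earlier bound that is uniform over graphs.

In this paper, *(i)* we construct FM kernels of order $k$ on a single ordinal variable whose relative violation is at least $(2/e)^k e^{-O(k^{1/3})}$, *(ii)* we prove that no weighted undirected graph has a relative violation above $(2/e)^{k+o(k)}$, and *(iii)* we deduce that, as $\delta\to0$, order $(1+o(1))\log(1/\delta)/(1-\log 2)$ is necessary and sufficient for tolerance $\delta$ on all such graphs. Most of the work goes into *(ii)*.

## 2 Preliminaries

### 2.1 Frequency modulated kernels

**Definition 2.1 (Laplacian).** A Laplacian is a real symmetric positive semidefinite matrix with nonpositive off-diagonal entries and a strictly positive vector in its null space.

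This covers the unnormalized and the symmetric normalized Laplacian of any finite undirected graph with nonnegative weights. Functions of $L$, including positive parts, are defined through its eigenvalues. Vector norms are Euclidean and matrix norms are spectral.

For vertices $v,v'$ and continuous variables at distance $t\ge0$, an FM kernel takes the value
$$\kappa_t(v,v')=[f(L,t)]_{v,v'} .$$
Oh et al. [2021] impose three conditions on $f$.

- **FM-P1.** Each $f(\cdot,t)$ is positive and decreasing.
- **FM-P2.** Each $f(\lambda,\cdot)$ defines a positive definite radial kernel.
- **FM-P3.** For $0\le t_1<t_2$, the function $h_{t_1,t_2}=f(\cdot,t_1)-f(\cdot,t_2)$ is positive, strictly decreasing and convex.

The last one is the frequency modulation principle. Note that $\kappa_{t_1}-\kappa_{t_2}=h_{t_1,t_2}(L)$.

### 2.2 Multiply monotone functions

**Definition 2.2 (Order $k$).** For an integer $k\ge1$, the class $\mathcal M_k$ consists of the continuous functions $h$ on $[0,\infty)$ such that $(-1)^jh^{(j)}$ is nonnegative, nonincreasing and convex on $(0,\infty)$ for $j=0,\dots,k-1$.

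These functions are also called $(k+1)$-times monotone. By Williamson [1956], $h\in\mathcal M_k$ if and only if
$$h(\lambda)=\int_{[0,\infty)}(1-r\lambda)_+^k\,\mu(dr)\tag{1}$$
for a positive measure $\mu$ of total mass $h(0)$.

The functions that lie in every $\mathcal M_k$ are completely monotone, that is, mixtures of the functions $e^{-s\lambda}$. For them $h(L)$ has no negative entries, because $e^{-sL}$ has none.

## 3 The Defect of Frequency Modulation

We first strengthen the principle and then measure how badly the similarity measure behavior can still fail.

**Definition 3.1 (FM kernel of order $k$).** An FM kernel has order $k$ if $f$ satisfies FM-P1 to FM-P3 and every $h_{t_1,t_2}$ lies in $\mathcal M_k$.

For continuous $f$, order 1 is the original definition.

**Definition 3.2 (Defect).** The defect of order $k$ is
$$\nu_k=\sup\frac{\kappa_{t_2}(v,v')-\kappa_{t_1}(v,v')}{f(0,t_1)-f(0,t_2)},$$
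where the supremum is over all Laplacians, all FM kernels of order $k$, all vertices $v,v'$ and all $0\le t_1<t_2$.

With $h=h_{t_1,t_2}$, the ratio equals $-[h(L)]_{v,v'}/h(0)$. Its denominator is the norm of $\kappa_{t_1}-\kappa_{t_2}$.

### 3.1 Lower Bound from an Ordinal Variable

An ordinal variable is represented by a path. A path of quadratic length already produces the extremal rate.

**Theorem 3.1.** *There is a constant $C$ such that the following holds for all large $k$. Let $L$ be the unnormalized Laplacian of the unweighted path on $2k^2$ vertices, and let $h(\lambda)=(1-k^2\lambda)_+^k$. Then some vertex $v$ satisfies*
$$[h(L)]_{1,v}\le-(2/e)^k e^{-Ck^{1/3}}.$$

*Proof.* See Supp. Sec. A. ∎

### 3.2 Upper Bound on All Graphs

**Theorem 3.2.** *For every $\varepsilon>0$ there is $k_0$, depending only on $\varepsilon$, with the following property. For $k\ge k_0$, every Laplacian $L$, every $h\in\mathcal M_k$ and all entrywise nonnegative unit vectors $x,y$,*
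$$y^{T}h(L)\,x\ \ge\ -(2/e+\varepsilon)^k\,h(0).$$

*Proof.* See Supp. Secs. B–E. ∎

We outline the argument. By Eq. (1) it suffices to treat $(I-L)_+^k$. This is essentially a contour integral of the heat kernel at complex time $kz$ against the weight $e^{k(z-1-\log z)}$. We cut the time interval into blocks and restrict the walk to adaptively chosen vertex sets between blocks. This splits the heat kernel into $e^{o(k)}$ pieces, however large the graph is. Near the real axis, each nonzero piece is close to a function without zeros.

Each piece then falls into one of two cases. If it is at most about $e^{-k/2}$ at some $t\in[\frac12,\frac32]$, its integral is at most about $e^{k(t-\log t-3/2)}\le(2/e)^k$ in absolute value. Otherwise the integrand has a real saddle point in that interval, and the integral through this point is positive.

**Corollary 3.3.** *As $k\to\infty$, $\nu_k=(2/e)^{k+o(k)}$. Hence, as $\delta\to0$, the least $k$ with $\nu_k\le\delta$ is*
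$$(1+o(1))\,\frac{\log(1/\delta)}{1-\log2}\approx3.26\,\log(1/\delta).$$

*Proof.* Theorem 3.2 with coordinate vectors gives the upper bound. For the lower bound, take $h$ from Theorem 3.1 and set
$$f(\lambda,t)=\big(h(\lambda)+\epsilon e^{-\lambda}\big)e^{-t^2}.\tag{2}$$
This defines an FM kernel of order $k$ for every $\epsilon>0$, and we let $\epsilon\to0$. The second claim follows because $\nu_k$ is nonincreasing in $k$. ∎

*Remark.* Theorem 3.2 cannot be obtained by approximating $h$ uniformly with completely monotone functions. Such a function $g$ is log-convex, so $g(1/k)^2\le g(0)g(2/k)$. The function $(1-\lambda)_+^k$ violates this inequality by an amount of order $1/k$. Its distance from the completely monotone functions is therefore of order $1/k$, which $e^{-k\lambda}$ attains.

### 3.3 Extension to Stieltjes Matrices

The null vector in Def. 2.1 is only a convenience.

**Corollary 3.4.** *Theorem 3.2 holds for every symmetric positive semidefinite matrix with nonpositive off-diagonal entries.*

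*Proof.* By the Perron–Frobenius theorem, each irreducible block has the form $\lambda_0I+L$ with $\lambda_0\ge0$ and $L$ a Laplacian. Moreover $h(\lambda_0+\cdot)\in\mathcal M_k$ and $h(\lambda_0)\le h(0)$. Apply Theorem 3.2 to each block and sum with the Cauchy–Schwarz inequality. ∎

## 4 Related work

The closest result is due to Micchelli and Willoughby [1979]. A continuous nonnegative function preserves the $N\times N$ doubly nonnegative matrices if and only if its divided differences of orders $1,\dots,N-1$ are nonnegative. Applied to $cI-L$ with $c$ large, this shows that order $N-2$ gives exact nonnegativity on $N$ vertices. That no fixed order is exact in all dimensions is also implicit in their theorem.

Guillot et al. [2013] used that theorem to settle the critical exponent conjecture of Johnson et al. [2011], and Xie [2026] treats totally nonnegative matrices. These works find dimension-dependent thresholds for exact signs. Our result gives the size of the negative entries uniformly in the dimension.

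Asymptotic positivity has been studied for semigroups [Daners et al., 2016], including bi-Laplacians on graphs [Gregorio and Mugnolo, 2020]. There the operator is fixed and its leading eigenvalue eventually dominates. In Theorem 3.2 the graph may depend on $k$, so no spectral gap is available.

Our tools have several sources. The auxiliary Lemma B.1 is a relative of the inequality of Sağlam [2018], by which $(y^TS^jx)^{1/j}$ is nondecreasing along $j$ of fixed parity for symmetric nonnegative $S$ and nonnegative unit vectors $x,y$. We prove it by the complex-time heat flow method of Carbonaro and Dragičević [2017]; see also Liskevich and Perelmuter [1995]. The lift to pairs of vertices is the one used by Szegedy [2004]. The square root in Lemma C.1 reflects the metric entropy of convex functions [Bronshtein, 1976]. Saddle points are a classical route to sign properties of long products [Odlyzko and Richmond, 1985]. Our contribution is the sharp rate and the splitting that turns these modulus estimates into a statement about signs.

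## 5 Examples

**A violation on four vertices.** The unweighted path on four vertices has eigenvalues $0$, $2-\sqrt2$, $2$ and $2+\sqrt2$. Its cosine eigenvectors give
$$[h(L)]_{1,4}=\tfrac14h(0)-\tfrac{2+\sqrt2}{8}h(2-\sqrt2)+\tfrac14h(2)-\tfrac{2-\sqrt2}{8}h(2+\sqrt2).$$
For $h(\lambda)=(1-\lambda/2)_+$ this equals $(1-\sqrt2)/8<-0.05$. With $\epsilon=0.01$, the function in Eq. (2) satisfies FM-P1 to FM-P3, yet $\kappa_t(1,4)$ is negative and strictly increasing in $t$.

The gap in the proof of Oh et al. [2021] is in its Case *ii)*. The masses $A^E$ and $A^N$ are varied independently there, although an equality constraint couples them.

**ModLap.** For $f(\lambda,t)=(1+\beta\lambda+\alpha t^2)^{-1}$ with $\alpha,\beta>0$,
$$h_{t_1,t_2}(\lambda)=\int_{\alpha t_1^2}^{\alpha t_2^2}(1+\beta\lambda+u)^{-2}\,du$$
is completely monotone. So this filter has the similarity measure behavior on every graph.

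## 6 Conclusion

No frequency modulation principle of finite order guarantees the similarity measure behavior on all graphs. The principle of order $k$ guarantees it up to a relative error $(2/e)^{k+o(k)}$, and a single ordinal variable attains this rate. The result is asymptotic: we have not determined the subexponential factor or the defect for small $k$.

---

# Supplementary Material

The continuous variables play no role below, and the letters $f$ and $t$ are reused.

## A Negative entries on the path

*Proof of Theorem 3.1.* Let $N=2k^2$. The path has eigenvalues $4\sin^2(\pi l/2N)$ with eigenvectors $v\mapsto\cos(\pi l(v-\frac12)/N)$, for $0\le l<N$. Let $a_j=a_{-j}$ be the Fourier coefficients of $\varphi\mapsto h(4\sin^2(\varphi/2))$. The eigenvector expansion gives
$$[h(L)]_{1,v}=\frac1{2N}\sum_{l=0}^{2N-1}h\Big(4\sin^2\frac{\pi l}{2N}\Big)\Big(\cos\frac{\pi l(v-1)}{N}+\cos\frac{\pi lv}{N}\Big)=\sum_{q\in\mathbb Z}(a_{v-1+2qN}+a_{v+2qN}).\tag{3}$$

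For $j>0$ put $s=j/k$ and $\vartheta(\xi)=2k\arcsin(\xi/2k)$. Substituting $\xi=2k\sin(\varphi/2)$,
$$2\pi k\,a_j=\int_{-1}^1(1-\xi^2)^ke^{is\vartheta(\xi)}\vartheta'(\xi)\,d\xi .$$
On the closed unit disc, $|\vartheta'-1|\le k^{-2}$. Hence on its upper half, $|\vartheta(\xi)-\xi|\le k^{-2}$ and $\operatorname{Im}\vartheta(\xi)\ge(1-k^{-2})\operatorname{Im}\xi$.

Move the integral to the upper unit semicircle, where $|1-\xi^2|=2\operatorname{Im}\xi$. Put
$$E(s)=\max_{u\ge0}\,(2u)^ke^{-su}=\Big(\frac{2k}{es}\Big)^k.$$
We obtain
$$k\,a_j=O(E(s))\quad\text{for all } j>0.\tag{4}$$

For $k\le s\le2k$, replacing $\vartheta(\xi)$ by $\xi$ changes the integral by $O(E(s)/k)$. Poisson's integral [DLMF, 10.9.4] states that
$$\int_{-1}^1(1-\xi^2)^ke^{is\xi}d\xi=\sqrt\pi\,k!\,(2/s)^{\nu}J_\nu(s),\qquad\nu=k+\tfrac12 .$$
With Stirling's formula, it follows that
$$k\,a_j=E(s)\Big((1+o(1))\sqrt{k/s}\,J_\nu(s)+O(1/k)\Big).\tag{5}$$

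For fixed $b$, the transition asymptotics [DLMF, 10.19.8] give
$$J_\nu(\nu+b\nu^{1/3})=2^{1/3}\nu^{-1/3}\operatorname{Ai}(-2^{1/3}b)+O(1/\nu).$$
Fix $b>0$ with $\operatorname{Ai}(-2^{1/3}b)<0$. Put $s_0=\nu+b\nu^{1/3}$ and $v=\lceil ks_0\rceil$, so that $v\le N$ for large $k$.

For $j\in\{v-1,v\}$ we have $|s-s_0|\le1/k$. Since $|J_\nu'|\le1$, Eq. (5) gives, for a constant $c>0$,
$$a_j\le-c\,k^{-4/3}E(s_0)=-(2/e)^ke^{-O(k^{1/3})}.$$
The terms of Eq. (3) with $q\ne0$ have indices of absolute value at least $2|q|k^2$. By Eq. (4) their sum is $O(\sum_{q\ge1}(eq)^{-k})=O(e^{-k})$, which is negligible. ∎

## B Comparison of complex and real times

For $\operatorname{Re}\zeta>0$ put
$$\theta(\zeta)=\min\{\operatorname{Re}\zeta,\ \operatorname{Re}\zeta^{-1}\}\in(0,1].$$

**Lemma B.1.** *Let $B$ be symmetric and entrywise nonnegative, with $B\varphi=\varphi$ for a strictly positive vector $\varphi$. Put*
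$$S(\xi)=\tfrac12(1+e^{-\xi})I+\tfrac12(1-e^{-\xi})B.$$
*Let $E_j$ be complex and $D_j$ real diagonal matrices with $|E_j|\le D_j\le I$ entrywise. For nonnegative unit vectors $x,y$, $\tau>0$ and $\operatorname{Re}\zeta>0$,*
$$\big|y^TE_MS(\zeta\tau)\cdots E_1S(\zeta\tau)x\big|\le\big(y^TD_MS(\tau)\cdots D_1S(\tau)x\big)^{\theta(\zeta)}.$$

*Proof.* The case $\zeta=1$ is the triangle inequality. Otherwise $\theta=\theta(\zeta)<1$. For a complex vector $f$ and a nonnegative vector $u$, write $f\prec u$ if
$$|f|\le u^\theta g^{1-\theta}\ \text{ entrywise, for some } g\ge0 \text{ with } \|g\|\le1 .$$
In particular $x\prec x$. Two operations preserve this relation.

**Operation 1.** *If $|E|\le D$ entrywise and $\|D\|\le1$, then $f\prec u$ implies $Ef\prec Du$.* The matrices may be rectangular. Indeed, Hölder's inequality gives $|Ef|\le(Du)^\theta(Dg)^{1-\theta}$.

**Operation 2.** *If $\Pi$ is a permutation matrix with $\Pi^2=I$ and $\sigma\ge0$, then $f\prec u$ implies $e^{-\sigma\zeta(I-\Pi)}f\prec e^{-\sigma(I-\Pi)}u$.*

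The relation survives increasing $u$ and, by compactness, taking limits. So we may assume $u>0$. Put $q=2/(1-\theta)>2$ and $Q(f,u)=|f|^qu^{-q\theta}$, a $C^2$ function on $\mathbb C\times(0,\infty)$. Then $f\prec u$ means $\sum_vQ(f_v,u_v)\le1$. We show that this sum does not increase with $\sigma$.

Coordinates fixed by $\Pi$ do not move. For a swapped pair with current values $X_i=(f_i,u_i)$, put $(\dot f,\dot u)=X_1-X_2$. Then
$$\frac d{d\sigma}\big(Q(X_1)+Q(X_2)\big)=-\int_0^1\nabla^2Q\big(X_2+s(X_1-X_2)\big)\big[(\dot f,\dot u),(\zeta\dot f,\dot u)\big]\,ds .$$
The Hessian vanishes at points $(f,u)$ with $f=0$. At other points put
$$b=\dot f/f,\qquad c=\dot u/u,\qquad r=\frac{\operatorname{Re}b-\theta c}{1-\theta},\qquad d=b-r.$$
Differentiating $Q=\exp(q\log|f|-q\theta\log u)$ twice shows that the integrand, divided by $qQ$, equals
$$2r\big(\operatorname{Re}(\zeta b)-\theta c\big)-\operatorname{Re}(\zeta b^2)+\theta c^2=(\operatorname{Re}\zeta-\theta)r^2+\theta(c-r)^2-\operatorname{Re}(\zeta d^2).$$

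The first term on the right is nonnegative. Write $\zeta=\zeta_1+i\zeta_2$ and $d=d_1+id_2$. Since $d_1=\theta(c-r)$, the other two terms sum to
$$(\theta^{-1}-\zeta_1)d_1^2+2\zeta_2d_1d_2+\zeta_1d_2^2 .$$
This form is nonnegative, because $\zeta_1>0$ and its determinant $\zeta_1/\theta-|\zeta|^2$ is nonnegative. This establishes Operation 2.

Now let $\Gamma$ map vectors on vertices to vectors on ordered pairs of vertices by
$$(\Gamma f)_{(v,v')}=\sqrt{B_{vv'}\varphi_{v'}/\varphi_v}\;f_v ,$$
and let $\Pi$ swap $(v,v')$ with $(v',v)$. Then $\Gamma$ is entrywise nonnegative, $\Gamma^T\Gamma=I$ and $\Gamma^T\Pi\Gamma=B$. Therefore
$$S(\xi)=\Gamma^Te^{-\xi(I-\Pi)/2}\,\Gamma .$$
By the two operations, $f\prec u$ implies $E_jS(\zeta\tau)f\prec D_jS(\tau)u$. Iterate from $x\prec x$, and finish with Operation 1 for the row vector $y^T$. ∎

## C Covering cumulant generating functions

For an integer $a\ge2$, let $\Psi_a$ be the set of functions $\psi(s)=\log\mathbb E e^{sX}$, where $X$ is a random variable with values in $[0,a]$. Put
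$$\mathcal R_a=\{s\in\mathbb C:\ |\operatorname{Re}s|\le1,\ |\operatorname{Im}s|\le1/(40a)\}.$$

**Lemma C.1.** *Every $\psi\in\Psi_a$ is analytic near $\mathcal R_a$, where it satisfies $\psi^{(j)}=O(a^j)$ for $j=1,2,3$. The set $\Psi_a$ can be divided into $\exp(O(\sqrt a\log^2a))$ classes such that two members of one class differ by at most $a^{-15}$ on $\mathcal R_a$. The implied constants are absolute.*

*Proof.* For $|\operatorname{Im}s|\le1/a$ we have $\operatorname{Re}\mathbb Ee^{sX}\ge\frac12\mathbb Ee^{X\operatorname{Re}s}$. So $\psi$ is analytic in this strip and $|\psi'|\le2a$ there. Cauchy's estimates give the first claim.

Divide $[-1,1]$ into $\lceil\sqrt a\rceil$ intervals $I_i$ of equal length $\ell$. On the real line, $\psi'$ is nondecreasing with values in $[0,a]$. Let $\Delta_i$ be its increase over the $\ell$-neighborhood of $I_i$, so that $\Delta_i\le a$ and $\sum_i\Delta_i\le3a$. Put $d_i=1+\lfloor\ell\Delta_i\rfloor$ and $r_i=\ell/d_i$. Then
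$$\sum_id_i=O(\sqrt a),\qquad r_i\Delta_i\le1,\qquad\frac1{2a}\le r_i\le\ell .$$

For $s\in I_i$, put $g(u)=\psi(s+u)-\psi(s)-u\psi'(s)$. Then $e^{g(u)}=\mathbb Ee^{uY}$, where $Y$ is the centered exponential tilt of $X$. Convexity gives $g(\pm r_i)\le r_i\Delta_i\le1$, so $\mathbb Ee^{r_i|Y|}\le2e$. For complex $|u|\le r_i/4$,
$$|\mathbb Ee^{uY}-1|\le\sum_{j\ge2}4^{-j}\frac{\mathbb E(r_i|Y|)^j}{j!}\le\frac{2e}{16}<\frac12 .$$
Hence $g$ extends analytically to this disc with $|g|\le1$. The Taylor coefficients of $u\mapsto\psi(s+r_iu/4)$ are thus bounded by $a$ in degrees 0 and 1, and by 1 in higher degrees.

Cut $I_i$ into $10d_i$ equal parts and call their midpoints centers. Over all $i$, the discs of radius $r_i/8$ about the centers cover $\mathcal R_a$. Record the numbers $d_i$. At each center, also record the first $j_0=O(\log a)$ of the above coefficients, rounded down to multiples of $a^{-15}/4$.

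Two functions with the same record differ on each disc by at most $a^{-15}/2+2^{2-j_0}$, which is at most $a^{-15}$ for a suitable $j_0$. A record has $O(\sqrt a\log a)$ entries, each with $a^{O(1)}$ possible values. ∎

## D Laplacians of bounded norm

**Proposition D.1.** *Let $K\ge1$ and $0<\varepsilon<1/10$. For $k\ge k_0(K,\varepsilon)$, every Laplacian with $\|L\|\le K$ and all nonnegative unit vectors $x,y$ satisfy*
$$y^T(I-L)_+^kx\ge-(2/e)^ke^{4\varepsilon k}.$$

In this section, implied constants and thresholds for $k$ depend only on $K$ and $\varepsilon$.

### D.1 A contour formula

The matrix $B=I-L/K$ satisfies the assumptions of Lemma B.1. For an integer $n$, define
$$\gamma(z)=\frac{1-e^{-2Kz/n}}{2K},\qquad T(z)=S(2Kz/n)=I-\gamma(z)L,$$
$$\omega=\frac{\gamma}{1-\gamma},\qquad w=n\log(1+\omega)-\log(n\omega)-1,\qquad\chi=\frac{\omega'}{\omega}.$$
As $n\to\infty$, we have $n\omega(z)\to z$ and $w(z)\to w_0(z):=z-1-\log z$, locally uniformly on $\operatorname{Re}z>0$.

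Let $\Omega=\{\frac12\le\operatorname{Re}z\le\frac32,\ |\operatorname{Im}z|\le3\}$, $\delta=\varepsilon/24$ and $\omega_1=\omega(1+3i)$. Fix $n=n(K,\varepsilon)$ so large that the following hold:

- $w$ and $\chi$ are analytic near $\Omega$;
- on $\Omega$, $\operatorname{Re}\omega>0$ and $|w^{(j)}-w_0^{(j)}|\le\delta$ for $j=0,1,2$;
- $\operatorname{Im}\omega_1>0$, $K|\omega_1|^2\le2\operatorname{Re}\omega_1$ and $n/(n-1)\le e^\varepsilon$.

On $[\frac12,\frac32]$, $w$ is real and $\chi$ is positive.

For $z=t+i\eta\in\Omega$ we abbreviate $\theta=\theta(z/t)=t^2/(t^2+\eta^2)$. Then $\operatorname{Re}w_0(z)=w_0(t)+\frac12\log\theta$, and so
$$\operatorname{Re}w(z)\le w_0(t)+\tfrac12\log\theta+\delta,\tag{6}$$
$$\operatorname{Re}w(z)\le w(t)+\tfrac12\log\theta+\delta\eta^2,\tag{7}$$
$$\operatorname{Re}w(t\pm3i)\le\tfrac12-\log3+\delta<\log(2/e).\tag{8}$$
Eq. (7) is Taylor's formula for $w-w_0$, whose linear term in $\eta$ is imaginary.

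Put $M=nk$ and $C_k=(en)^k/\binom Mk$. From $\binom Mk\ge((n-1)k)^k/k!$ we get $C_k\le e\sqrt k\,e^{\varepsilon k}$. Define
$$\mathcal I[p]=\frac1{2\pi i}\int_{1-3i}^{1+3i}e^{kw(z)}p(z)\chi(z)\,dz .$$

**Lemma D.2.** $\ \big\|(I-L)_+^k-C_k\,\mathcal I[T^M]\big\|\le C_k(2/e)^k$.

*Proof.* Let $\lambda\in[0,K]$ and $\alpha=1-\lambda$. Since $(1+\omega)(1-\gamma\lambda)=1+\omega\alpha$,
$$(en)^k\,\mathcal I[(1-\gamma\lambda)^M]=\frac1{2\pi i}\int_{\bar\omega_1}^{\omega_1}(1+\omega\alpha)^M\omega^{-k-1}d\omega .$$
The path lies in the right half-plane. We deform it to the arc of the circle $|\omega|=|\omega_1|$ on which $\operatorname{Re}\omega\ge\operatorname{Re}\omega_1$.

If $\alpha\le0$, then $|1+\omega\alpha|\le1$ on this arc, because $|\alpha||\omega|^2\le2\operatorname{Re}\omega$. If $\alpha>0$, the integral over the full circle is $\binom Mk\alpha^k$, and $|1+\omega\alpha|\le|1+\omega_1|$ on the complementary arc. In both cases the integral differs from $\binom Mk\alpha_+^k$ by at most
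$$|1+\omega_1|^M|\omega_1|^{-k}=(en)^k\,\big|e^{kw(1+3i)}\big|.$$
Divide by $\binom Mk$ and use Eq. (8). ∎

### D.2 Splitting into few pieces

Put $\rho=k^{-1/2}\log k$ and $\Omega_k=\{z\in\Omega:|\operatorname{Im}z|\le\rho\}$.

**Lemma D.3.** *For large $k$, the function $y^TT(z)^Mx$ is a sum of at most $\exp(O(k^{9/10}\log^2k))$ entire functions $p$, each with the following properties.*

*(a) For $t>0$ and $\operatorname{Re}z>0$, we have $0\le p(t)\le1$ and $|p(z)|\le p(t)^{\theta(z/t)}$.*

*(b) There is a function $\phi$, analytic near $\Omega_k$ and real on $[\frac12,\frac32]$, such that for $z=t+i\eta\in\Omega_k$,*
$$\phi''(z)=O(k^{6/5}),\qquad\phi'''(z)=O(k^{7/5}),\qquad\big|p(z)-p(1)e^{\phi(z)}\big|\le k^{-2}p(t)^{\theta}.$$

*Proof.* Let $a=\lceil k^{1/5}\rceil$. Write $M=b_1+\dots+b_m$ with integers $1\le b_j\le a$ and $m=O(k^{4/5})$.

**One block.** We have $T(z)=\beta(z)(I+\tanh(Kz/n)B)$ with $\beta(z)=\frac12(1+e^{-2Kz/n})$. Put
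$$s(z)=\log\frac{\tanh(Kz/n)}{\tanh(K/n)}.$$
By concavity of $\tanh$, $|s|\le\log2$ on $[\frac12,\frac32]$. Since $a\rho\to0$, the function $s$ maps $\Omega_k$ into $\mathcal R_a$ for large $k$.

Let $c$ be a nonnegative vector and $b\le a$. The binomial theorem gives
$$[T(z)^bc]_v=[T(1)^bc]_v\,e^{\phi_v(z)},\qquad\phi_v(z)=b\log\frac{\beta(z)}{\beta(1)}+\psi_v(s(z)).\tag{9}$$
Here $\psi_v\in\Psi_a$ belongs to the distribution on $l\in\{0,\dots,b\}$ with weights proportional to $\binom bl\tanh^l(K/n)[B^lc]_v$. If all these weights vanish, Eq. (9) holds with $\psi_v=0$.

By Lemma C.1, $\phi_v''=O(a^2)$ and $\phi_v'''=O(a^3)$ on $\Omega_k$. The lemma also partitions the vertices into $\exp(O(\sqrt a\log^2a))$ classes, within each of which the functions $\phi_v$ differ by at most $a^{-15}\le k^{-3}$ on $\Omega_k$.

**The pieces.** Start with $c_0=x$. Given $c_{j-1}$, form the above partition for $c=c_{j-1}$ and $b=b_j$, and choose one class. Let $D_j$ be the diagonal projection onto it, and put $c_j=D_jT(1)^{b_j}c_{j-1}$. Each sequence of $m$ choices defines a piece
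$$p(z)=y^TD_mT(z)^{b_m}\cdots D_1T(z)^{b_1}x .$$
Summing over the last choice, then over the previous one, and so on, gives $y^TT(z)^Mx$. The number of pieces is at most $\exp(O(m\sqrt a\log^2a))$, as claimed. Property (a) follows from Lemma B.1 and the fact that $T(t)$ is an entrywise nonnegative contraction.

**Property (b).** Let $\phi_{[j]}$ be the function $\phi_v$ of one vertex in the $j$-th chosen class, and put $\phi=\sum_j\phi_{[j]}$. Then $\phi''=O(ma^2)$ and $\phi'''=O(ma^3)$, which are the stated bounds.

Fix $z=t+i\eta\in\Omega_k$. Let $H_j$ be diagonal, with entries $\phi_{[j]}(z)-\phi_v(z)$ on the $j$-th chosen class and zero elsewhere. For $\sigma\in\mathbb C$ put
$$P(\sigma)=y^TD_me^{\sigma H_m}T(z)^{b_m}\cdots D_1e^{\sigma H_1}T(z)^{b_1}x .$$
Then $P(0)=p(z)$. By Eq. (9), $D_je^{H_j}T(z)^{b_j}c_{j-1}=e^{\phi_{[j]}(z)}c_j$. Hence
$$P(1)=e^{\phi(z)}y^Tc_m=p(1)e^{\phi(z)}.$$

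For $|\sigma|\le k^3/m$ we have $|e^{-1/m}D_je^{\sigma H_j}|\le D_j$. So Lemma B.1 gives $|P(\sigma)|\le e\,p(t)^\theta$ on this disc. By the Schwarz lemma,
$$|P(1)-P(0)|\le2e\,mk^{-3}p(t)^\theta\le k^{-2}p(t)^\theta$$
for large $k$. ∎

### D.3 The sign of one piece

**Lemma D.4.** *For large $k$, every piece satisfies $\mathcal I[p]\ge-O\big((2/e)^ke^{2\varepsilon k}\big)$.*

*Proof.* For any $t\in[\frac12,\frac32]$, we can move the contour to the line $\operatorname{Re}z=t$. The two horizontal segments contribute $O((2/e)^k)$, by Eq. (8) and $|p|\le1$. It remains to choose $t$ and bound from below the real number
$$V(t)=\frac1{2\pi}\int_{-3}^3e^{kw(t+i\eta)}p(t+i\eta)\chi(t+i\eta)\,d\eta .$$

**Case i)** *Some $t\in[\frac12,\frac32]$ has $p(t)\le e^{-(1/2-\varepsilon)k}$.*

By (a), Eq. (6) and $\log\theta\le\theta-1$,
$$\frac1k\log\big|e^{kw(t+i\eta)}p(t+i\eta)\big|\le w_0(t)+\tfrac12\log\theta+\delta-(\tfrac12-\varepsilon)\theta\le w_0(t)-\tfrac12+2\varepsilon .$$
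The maximum of the convex function $w_0$ on $[\frac12,\frac32]$ is $w_0(\frac12)=\log2-\frac12$. Hence $|V(t)|=O((2/e)^ke^{2\varepsilon k})$.

**Case ii)** *The function $\Lambda(t)=-\frac1k\log p(t)$ satisfies $0\le\Lambda<\frac12-\varepsilon$ on all of $[\frac12,\frac32]$.*

We first find a saddle point. Property (a) with real $z=t'$ gives $\Lambda(t')\ge\Lambda(t)\min\{t'/t,\,t/t'\}$. Letting $t'\to t$ from both sides yields $|\Lambda'(t)|\le\Lambda(t)/t$. Since $w_0'(t)=1-1/t$,
$$1-\frac{3/2-\varepsilon}{t}-\delta\ \le\ (w-\Lambda)'(t)\ \le\ 1-\frac{1/2+\varepsilon}{t}+\delta .$$
So the derivative is at most $-\varepsilon/4$ on $[\frac12,\frac12+\frac\varepsilon2]$ and at least $\varepsilon/4$ on $[\frac32-\frac\varepsilon2,\frac32]$.

Put $F=kw+\phi+\log p(1)$. By (b) with $\eta=0$, we have $F=k(w-\Lambda)+O(k^{-2})$ on $[\frac12,\frac32]$. For large $k$, the minimum of $F$ on this interval is therefore attained at an interior point $t$, where $F'(t)=0$. We show that $V(t)>0$.

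Put $Z=e^{kw(t)}p(t)>0$. By Eq. (7), $\log\theta\le\theta-1$ and $1-\theta\ge\eta^2/12$, for $|\eta|\le3$,
$$\big|e^{kw(t+i\eta)}\big|\,p(t)^\theta\le Z\exp\Big(k\big[\tfrac12\log\theta+\delta\eta^2+(\tfrac12-\varepsilon)(1-\theta)\big]\Big)\le Ze^{-\varepsilon k\eta^2/24}.\tag{10}$$
By (a) and Eq. (10), the range $|\eta|>\rho$ contributes $O(Zk^{-2})$ to $V(t)$. By (b) and Eq. (10), replacing $p$ by $p(1)e^\phi$ on $|\eta|\le\rho$ costs $O(Zk^{-2})$. Hence
$$V(t)=\frac1{2\pi}\int_{-\rho}^{\rho}e^{F(t+i\eta)}\chi(t+i\eta)\,d\eta+O(Zk^{-2}).$$

On $\Omega_k$ we have $F'''=O(k^{7/5})$, and $k^{7/5}\rho^3\to0$. So, uniformly for $|\eta|\le\rho$, the integrand equals
$$Z\,\chi(t)\,e^{-F''(t)\eta^2/2}\,(1+o(1)).$$
Since $F''(t)$ is real, the integrand has positive real part throughout. Since $F''(t)=O(k^{6/5})$, that real part is at least $Z\chi(t)/2$ for $|\eta|\le1/k$. Therefore
$$V(t)\ge\frac{Z\chi(t)}{2\pi k}-O(Zk^{-2})>0 .\qquad∎$$

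*Proof of Proposition D.1.* Summing Lemma D.4 over the $e^{o(k)}$ pieces of Lemma D.3 gives
$$y^T\mathcal I[T^M]x\ge-(2/e)^ke^{2\varepsilon k+o(k)}.$$
Now apply Lemma D.2 and $C_k\le e\sqrt k\,e^{\varepsilon k}$. ∎

## E Arbitrary Laplacians

We remove the bound on $\|L\|$ at the price of a slightly smaller order.

**Lemma E.1.** *Let $0<\tau<1/20$, $k\ge4$ and $l=\lfloor(1-5\tau)k\rfloor$. For every Laplacian $L$ there is a random Laplacian $L'$ of the same size such that*
$$(I-L)_+^k=\mathbb E\,(I-L')_+^l,\qquad\mathbb P\big(\|L'\|>15/\tau^2\big)\le2^{-k}.$$

*Proof.* Note that $k/2\le l<k$. Put $b=1-\tau^2$ and $g(u)=(1-b/u)_+^k$ for $u>0$.

On $(b,1+\tau^2]$ we have $u(u-b)g'=kb\,g$. Differentiating $j$ times,
$$u(u-b)\,g^{(j+1)}=\big(kb-j(2u-b)\big)g^{(j)}-j(j-1)g^{(j-1)},\tag{11}$$
where the last term is absent for $j=0$. We show by induction that $g^{(j+1)}\ge(k/\tau)g^{(j)}>0$ on this interval for $0\le j\le l$.

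The coefficient of $g^{(j)}$ in Eq. (11) is at least
$$k\big[1-\tau^2-(1-5\tau)(1+3\tau^2)\big]\ge4k\tau .$$
By the induction hypothesis, $j(j-1)g^{(j-1)}\le k\tau\,g^{(j)}$. So the right side of Eq. (11) is at least $3k\tau\,g^{(j)}$. Since $0<u(u-b)\le3\tau^2$, the claim follows.

The derivatives of $g$ up to order $l$ vanish at $b$. By Taylor's formula, for $0<u\le1+\tau^2$,
$$g(u)=\frac1{l!}\int_b^{1+\tau^2}(u-s)_+^l\,g^{(l+1)}(s)\,ds .\tag{12}$$
Taking $u=1$ shows that $r^lg^{(l+1)}(1-r)/(l!\,g(1))$ is a probability density on $(0,\tau^2)$. Let $R$ have this density. Then Eq. (12) gives
$$\frac{g(u)}{g(1)}=\mathbb E\Big(1-\frac{1-u}R\Big)_+^l\quad(0<u\le1),\qquad\quad\mathbb E\Big(1+\frac{\tau^2}R\Big)^l\le\frac{g(1+\tau^2)}{g(1)}\le2^k .$$
By Markov's inequality, $\mathbb P(R<\tau^2/15)\le2^k16^{-l}\le2^{-k}$.

Finally, put $\lambda_0=b/\tau^2$ and $G=\lambda_0(\lambda_0I+L)^{-1}$. This matrix is entrywise nonnegative, has spectrum in $(0,1]$ and fixes the null vectors of $L$. So $L'=(I-G)/R$ is a Laplacian with $\|L'\|\le1/R$.

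For $u=\lambda_0/(\lambda_0+\lambda)$ we have $1-b/u=\tau^2(1-\lambda)$, and hence $g(u)/g(1)=(1-\lambda)_+^k$. This gives the stated identity. ∎

*Proof of Theorem 3.2.* Let $0<\tau<1/20$ and $0<\varepsilon'<1/10$. When $\|L'\|\le K:=15/\tau^2$, apply Proposition D.1 to $L'$ with order $l$. Otherwise use $\|(I-L')_+^l\|\le1$. By Lemma E.1, for $k$ large in terms of $\tau$ and $\varepsilon'$ alone, every Laplacian satisfies
$$y^T(I-L)_+^kx\ge-(2/e)^le^{4\varepsilon'l}-2^{-k}.$$
Choose $\tau$ and $\varepsilon'$ small in terms of $\varepsilon$. Since $1/2<2/e$, the right side is then at least $-(2/e+\varepsilon)^k$ for large $k$.

The matrix $rL$ is a Laplacian for every $r\ge0$. Applying this bound to $rL$ and integrating with Eq. (1) proves the theorem. ∎
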